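# Rating Curves Consistent with Match Play, and Their Tails

Claude

*Autonomous unpublished manuscript*

Abstract — **A rating curve wp, differentiable with positive derivative, is "consistent" with a match format if it predicts both single points and whole matches, up to a change of units. We take points to be independent and identically distributed. We consider all terminating formats that treat the players alike and award the match to the leader, and all finite nestings of these. No nontrivial such format fits the Mosteller (normal) model, even for three players of distinct strengths. A curve consistent with a nontrivial format has tail $\exp(-x^{\alpha+o(1)})$ with $\alpha<2$, and every $\alpha$ in $[0,2)$ occurs if formats may be randomized. Two formats with multiplicatively independent scale factors force $\alpha<1.882$. On the other hand, for each $0<\alpha\le4/3$ we give an explicit non-logistic curve consistent with randomized $n$-point matches for all $n$ at once. For $\alpha=1$ the matches can be deterministic. With finite memory, two independent scale factors force the logistic curve.** *Keywords* — Rating systems, pairwise comparison, scoring systems, Schröder equation.

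Contents

1 Introduction
2 Match Odds Are Determined by Ties
3 The Mosteller Model Fits No Nontrivial Format
4 How Thin Can the Tail Be?
5 Curves That Fit Matches of Every Order
6 Matches with Finite Memory
7 Conclusions: What Consistency Can Decide
8 References

## 1 Introduction

A table tennis match is made of games, and a game is made of points. Suppose that a player rated $x$ above the opponent wins each point with probability $\mathrm{wp}(x)$. Does the same function predict the matches?

For the Zermelo (logistic) curve $1/(1+e^{-Qx})$ and the rule "first to lead by $n$," it does: the match multiplies each rating difference by $n$. For the rule "first to $n$ points" it does not, and Stob [Stob84] raised this as an objection to Zermelo's model.

Smith [Smit94, §3.7] turned the objection into a way of choosing wp. He found the curve that fits "first to 2." Its tail exponent is $\log2/\log(3/2)\approx1.7095$, between the 1 of Zermelo's curve and the 2 of Mosteller's normal curve [Most51]. The logistic was the only curve he knew to fit $n$-point matches for every $n$, and he counted this as evidence for exponential tails.

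That evidence rests on two kinds of match. This report asks what happens when the stopping rule is arbitrary.

### 1.1 *Definitions of "curve," "format" and "consistent"*

As in [Smit94, §2.5], a *curve* is a differentiable function on $\mathbf R$ with $\mathrm{wp}'>0$, $\mathrm{wp}(x)+\mathrm{wp}(-x)=1$ and $\mathrm{wp}(+\infty)=1$.

Points are independent. The first player wins each with probability $p=1-q$, and leads by $S_t$ after $t$ points. A *simple format* is a stopping time $\tau$ such that

1. the rule is unchanged when the players are exchanged;
2. $\tau$ is finite with probability 1, for each $0<p<1$;
3. $S_\tau\ne0$, and the leader at time $\tau$ wins.

The rule may consult the entire history. It may also use dice that are independent of the points and of $p$. If it does not, it is *deterministic*.

A *format* is a finite nesting of simple formats, in which the matches of one level are the points of the next. Thus the overall winner need not have won more points. Table tennis is an example, if the serve gives no advantage.

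Let $f(p)$ be the probability that the first player wins the match. The format is *trivial* if $f(p)\equiv p$. Its *order* is the least number of points with which it can be won, so both kinds of $n$-point match above have order $n$. A curve is *consistent* with the format, with *scale* $\kappa$, if

$$f(\mathrm{wp}(x))=\mathrm{wp}(\kappa x)\quad\text{for all }x.\tag{1}$$

Two scales $\kappa,\kappa'>1$ are *independent* if $\log\kappa/\log\kappa'$ is irrational. The *tail exponent* of a curve, when it exists, is

$$\alpha=\lim_{x\to\infty}\frac{\log(-\log \mathrm{wp}(-x))}{\log x}.\tag{2}$$

### 1.2 *Earlier work*

The solutions of (EQ 1) for "first to $n$" are the limit laws of iterated medians [Rous90] and of iterated majorities. The closest result to ours is that of Ahlberg and Steif [Ahlb17, Theorem 1]. They show that the tail exponents of these particular curves lie in $(1,2)$ and increase to 2. Our upper bounds cover all formats in the sense of §1.1, including unbounded and history-dependent ones.

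Derivations of the logistic curve from game scenarios are surveyed in [Hami23]. The function $f$ is computed for several real sports in [Mart26]. The random targets of §5 have an analogue for sums in the laws that are stable under random summation [Kleb12].

### 1.3 *Plan of the report*

In §2 we express $f$ through the probabilities of ties, and deduce that "first to $n$" is extremal among simple formats. In §3 this shows that Stob's objection defeats the Mosteller model under *every* nontrivial format (Theorem 4).

In §4 we find the exact range of tail exponents for one format (Theorem 5). We then show that a second, independent scale keeps the exponent away from 2 (Theorem 6).

In §5 we construct a continuum of curves that are consistent with randomized formats of every order (Theorem 9). One of them is Smith's own "timesharing" curve, and for it the dice can be removed (Theorem 10). In §6 a theorem of Ritt shows that the logistic curve does become unique when two independent scales are achieved with finite memory (Theorem 11).

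## 2 Match Odds Are Determined by Ties

We use the variables

$$y=p-q,\qquad w=4pq=1-y^2,\qquad g(y)=2f(p)-1.$$

The function $g$ is odd, and nesting composes these functions. With $G=2\,\mathrm{wp}-1$, (EQ 1) reads $g(G(x))=G(\kappa x)$.

### 2.1 *Order and scale*

For a simple format of order $n$, summing over final scores gives

$$f(p)=\sum_{i\ge n}\sum_{j<i}c_{ij}\,p^{i-j}(pq)^j,\qquad 0\le c_{ij}\le\binom{i+j}{i},$$

where some $c_{nj}$ is positive. Each nonzero term increases on $0\le p\le\frac12$, and $f(\frac12)=\frac12$. Hence $g$ is a continuous increasing bijection of $(0,1)$, and

$$f(p)\sim c\,p^n\quad(p\to0)\qquad\text{for some }c>0.\tag{3}$$

Both facts pass to nested formats, whose orders multiply.

Put $b_k=\binom{2k}{k}4^{-k}$. The next identity is elementary and may well be known.

**Lemma 1** *For a simple format, let $u_k$ be the probability, when $p=\frac12$, that $S_{2k}=0$ and $\tau>2k$. Then $u_0=1$, $0\le u_k\le b_k$, and*

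$$g(y)=y\sum_{k\ge0}u_kw^k\qquad(0<y<1).\tag{4}$$

**Proof.** The sign of the lead changes only when the score leaves a tie or enters one. A history that enters a tie has the same probability as its mirror image, since it contains equally many wins and losses. Their changes of sign are opposite, so they cancel in expectation.

The score $k$–$k$ is reached with probability $u_kw^k$, and the next point then changes the sign by $y$ on average. Sum these contributions up to time $\min(\tau,t)$ and let $t\to\infty$. The result is $\mathbf E\,\mathrm{sign}(S_\tau)=g(y)$. □

Thus $g(y)>y$ on $(0,1)$ for every nontrivial format. Define the *scale of a format* by

$$\kappa=\lim_{y\downarrow0}g(y)/y\in[1,\infty].$$

It equals $\sum u_k$ for a simple format, multiplies under nesting, and exceeds 1 unless the format is trivial. Since $G'(0)>0$, it is the only possible $\kappa$ in (EQ 1).

For "first to $n$" we have $u_k=b_k$ when $k<n$ and $u_k=0$ otherwise. Call its function $M_n$. Differentiating with the help of $2kb_k=(2k-1)b_{k-1}$ gives the classical formulas

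$$M_n(y)=y\sum_{k<n}b_kw^k,\qquad M_n'(y)=\kappa_nw^{n-1},\qquad \kappa_n=2nb_n.\tag{5}$$

Here $\kappa_1=1$, $\kappa_2=\frac32$ and $\kappa_{n+1}/\kappa_n=1+\frac1{2n}$. So $\kappa_n\ge\sqrt n$, and Stirling's formula gives $\kappa_n\sim2\sqrt{n/\pi}$. For $0<y<1$, the values $M_n(y)$ increase from $y$ to 1.

### 2.2 *"First to $n$" is extremal*

**Lemma 2** *Let $g$ belong to a nontrivial simple format, and let $0<y_0<1$. There are $n\ge1$ and $0<\theta\le1$ such that $h=(1-\theta)M_n+\theta M_{n+1}$ satisfies*

$$h(y_0)=g(y_0),\qquad h'(y_0)\ge g'(y_0).$$

**Proof.** Since $y_0<g(y_0)<1$, we can choose $n$ and $\theta$ to give the equality. By Lemma 1,

$$\frac{g(y)-h(y)}{y\,w^n}=\sum_ke_kw^{k-n},$$

with $e_k=u_k-b_k\le0$ for $k<n$ and $e_k=u_k\ge0$ for $k>n$. Every term is nondecreasing in $w$, hence nonincreasing in $y$. So $g\ge h$ to the left of $y_0$, and $g\le h$ to the right. □

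## 3 The Mosteller Model Fits No Nontrivial Format

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $E(s)=2\Phi(s)-1$. We measure an advantage $y\in(0,1)$ in two ways:

$$\zeta(y)=E^{-1}(y),\qquad \ell(y)=-\log(1-y^2).$$

The first is the Mosteller rating difference. In both measures, a match magnifies small advantages more than large ones.

**Lemma 3** *Let $L$ be $\zeta$ or $\ell$. For every nontrivial format, $L(g(y))/L(y)$ is strictly decreasing on $(0,1)$.*

**Proof.** The ratio for a nested format is the product of the ratios of its levels, each evaluated at an increasing function of $y$. So we may assume the format is simple. Put $v=L/L'$. By logarithmic differentiation, it suffices to show

$$v(y)\,g'(y)<v(g(y)).\tag{6}$$

*Step 1: $v$ is strictly concave.* For $L=\zeta$ we have $v=2\zeta\varphi(\zeta)$, so $v'=1-\zeta^2$, which decreases. For $L=\ell$,

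$$v(y)=\frac y2-\sum_{k\ge2}\frac{y^{2k-1}}{2k(k-1)}.$$

*Step 2: (EQ 6) holds for $L=\ell$ and $g=M_n$, $n\ge2$.* By (EQ 5), $W=1-M_n^2$ is a polynomial in $w$ with $W(0)=0$, $W(1)=1$ and

$$\frac{dW}{dw}=\frac{M_nM_n'}{y}=\kappa_nw^{n-1}\sum_{k<n}b_kw^k.$$

So $W=\sum_{j=n}^{2n-1}\pi_jw^j$, with positive $\pi_j$ summing to 1. Therefore $\ell(M_n)=-\log\sum\pi_je^{-j\ell}$ is a strictly concave function of $\ell$ that vanishes at 0. Its ratio to $\ell$ has negative derivative, which is (EQ 6).

*Step 3: (EQ 6) holds for $L=\zeta$ and $g=M_n$, $n\ge2$.* As in [Poly49], regard $1-E(s)^2$ as the chance that a standard planar normal vector falls outside $[-s,s]^2$. Polar coordinates give the standard formula

$$1-E(s)^2=\frac4\pi\int_0^{\pi/4}\exp\left(-\tfrac12s^2\sec^2\theta\right)d\theta.$$

Let $\theta_1,\dots,\theta_{n-1}$ be independent and uniform on $[0,\pi/4]$, and put $\sigma=(1+\sum\sec^2\theta_i)^{1/2}$. By (EQ 5), the derivative of $M_n(E(s))$ is $\kappa_n$ times the mean of $E'(\sigma s)$. Integrating,

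$$M_n(E(s))=\int E(\sigma s)\,\mu(d\sigma),$$

where $\mu$ is the law of $\sigma$ weighted by $\kappa_n/\sigma$. Letting $s\to\infty$ shows that $\mu$ is a probability measure. It is not a point mass.

Now $v(E(s))=sE'(s)$. Apply $s\,d/ds$ to the last display and use Jensen's inequality. With $y=E(s)$,

$$v(y)M_n'(y)=\int v(E(\sigma s))\,\mu(d\sigma)<v(M_n(y)).$$

*Step 4: any nontrivial simple format.* For $M_1$ the two sides of (EQ 6) are equal. Take $h$ from Lemma 2 at the point $y$. Since $\theta>0$ and $v$ is concave,

$$v(y)g'(y)\le v(y)h'(y)<(1-\theta)v(M_n(y))+\theta v(M_{n+1}(y))\le v(h(y))=v(g(y)).\qquad\square$$

**Theorem 4** *Take a nontrivial format of order $n$ and scale $\kappa\le\infty$, and put $T(s)=\Phi^{-1}(f(\Phi(s)))$. On $(0,\infty)$, the ratio $T(s)/s$ decreases strictly from $\kappa$ to $\sqrt n$.*

*Consequently, if the points among three players of distinct strengths follow the Mosteller model, then no assignment of ratings makes their matches follow it.*

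**Proof.** The monotonicity is Lemma 3. The limit at 0 follows from the definition of $\kappa$. The limit at $\infty$ follows from (EQ 3) and $-\log\Phi(-s)\sim s^2/2$.

Let the successive rating gaps for points be $a,b>0$. Mosteller ratings for the matches would require $T(a+b)=T(a)+T(b)$. But

$$T(a+b)=a\,\frac{T(a+b)}{a+b}+b\,\frac{T(a+b)}{a+b}<T(a)+T(b).\qquad\square$$

The error always has the same sign. The weakest player beats the strongest more often than the model predicts from the other two pairings.

**Remark.** The requirement that the leader wins cannot simply be dropped. Keane and O'Brien [Kean94] show that a continuous $f:(0,1)\to(0,1)$ is the output probability of some terminating rule whenever $\min(f,1-f)\ge\min(p,q)^m$ for some $m$. The function $\Phi(\kappa\Phi^{-1}(p))$ qualifies, and the rule can be made symmetric by tossing a coin for the players' roles. By Theorem 4, when $\kappa>1$ such a rule must sometimes give the match to a player who is not ahead.

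## 4 How Thin Can the Tail Be?

For $x>0$ put $\Lambda(x)=\ell(G(x))=-\log[4\,\mathrm{wp}(x)\mathrm{wp}(-x)]$. This function increases, and is asymptotic to $-\log\mathrm{wp}(-x)$. If the curve is consistent with a format of order $n$ and scale $\kappa$, then (EQ 3) gives

$$\Lambda(\kappa x)/\Lambda(x)\to n\qquad(x\to\infty).\tag{7}$$

### 4.1 *One format*

**Theorem 5** *A curve consistent with a nontrivial format of order $n$ and scale $\kappa$ has tail exponent*

$$\alpha=\log n/\log\kappa<2.$$

*If $n=2$, then $\alpha\le\log2/\log(3/2)$. Conversely, every $\alpha\in[0,2)$ is the tail exponent of a curve consistent with a nontrivial, possibly randomized, format of bounded length.*

**Proof.** By (EQ 7), $k^{-1}\log\Lambda(\kappa^k)\to\log n$. Since $\Lambda$ is monotone, the limit (EQ 2) exists and equals $\log n/\log\kappa$. Theorem 4 gives $\kappa>\sqrt n$.

If $n=2$, some level of the format has order 2. That level cannot stop after one point, so it has $u_1=\frac12$. Hence $\kappa\ge\frac32$.

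For the converse with $\alpha>0$, choose $n\ge2$ with $\kappa_n\le n^{1/\alpha}$, and then $N$ with $\kappa_N>n^{1/\alpha}$. Play "first to $N$" with probability $\theta<1$ and "first to $n$" otherwise, choosing $\theta$ to make the scale $\kappa=n^{1/\alpha}$. For $\alpha=0$ take $n=1$, $N=2$ and $\theta=\frac12$. In both cases the order is $n$, and $g$ is an odd polynomial with $g'>0$ on $(-1,1)$ and $g'(0)=\kappa>1$.

By Koenigs' linearization theorem [Miln06, §8], $G(\kappa x)=g(G(x))$ has a unique solution analytic near 0 with $G(0)=0$ and $G'(0)=1$. Uniqueness makes it real and odd. The equation extends it to $\mathbf R$, with $|G|<1$ and $G'>0$. Its limit at $+\infty$ is a positive fixed point of $g$, hence 1. So $(1+G)/2$ is the required curve. □

### 4.2 *Two formats*

Exponents near 2 do not survive a second format.

**Theorem 6** *A curve consistent with two formats of independent scales has tail exponent $\alpha<1.882$.*

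**Proof.** Consider the set of $\lambda>0$ for which

$$\Lambda(\lambda x)/\Lambda(x)\to\lambda^\alpha\qquad(x\to\infty).\tag{8}$$

It is a multiplicative group. By (EQ 7) and Theorem 5 it contains both scales, so it is dense. Since $\Lambda$ is monotone, (EQ 8) holds for all $\lambda>0$.

Put $Z(x)=\Phi^{-1}(\mathrm{wp}(x))=\zeta(G(x))$, and define $x_3<x_4$ by $Z(x_j)=j$. Let $\kappa$ be one of the two scales. Nest its format $k$ times and apply Lemma 3. We find that both $Z(\kappa^kx)/Z(x)$ and $\Lambda(\kappa^kx)/\Lambda(x)$ decrease in $x>0$.

The first fact, with $Z(0)=0$ and $Z'(0)>0$, gives

$$\frac43=\frac{Z(x_4)}{Z(x_3)}\le\frac{Z(\kappa^{-k}x_4)}{Z(\kappa^{-k}x_3)}\longrightarrow\frac{x_4}{x_3}\qquad(k\to\infty).$$

The second, with (EQ 8), gives

$$\frac{\Lambda(x_4)}{\Lambda(x_3)}\ge\frac{\Lambda(\kappa^kx_4)}{\Lambda(\kappa^kx_3)}\longrightarrow\left(\frac{x_4}{x_3}\right)^\alpha\ge\left(\frac43\right)^\alpha.$$

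The left side does not depend on the curve, because $\Lambda(x_j)=-\log[4\Phi(j)\Phi(-j)]$. The tabulated values $\Phi(-3)\approx1.349898\times10^{-3}$ and $\Phi(-4)\approx3.167124\times10^{-5}$ give $\Lambda(x_3)>5.2227$ and $\Lambda(x_4)<8.9739$. Hence

$$(4/3)^\alpha<1.7183<(4/3)^{1.882}.\qquad\square$$

## 5 Curves That Fit Matches of Every Order

For $0<\alpha<2$ define

$$\mathrm{wp}_\alpha(x)=\frac12+\frac12\,\mathrm{sign}(x)\left(1-e^{-|x|^\alpha}\right)^{1/\alpha}.\tag{9}$$

This is a curve, with slope $\frac12$ at 0 and tail $\mathrm{wp}_\alpha(-x)\sim e^{-x^\alpha}/(2\alpha)$. The case $\alpha=1$ is the timesharing (Laplace) curve of [Smit94, §3.1].

Consistency with scale $n^{1/\alpha}$ requires a format whose function is

$$g_n(y)=\left(1-(1-y^\alpha)^n\right)^{1/\alpha}\qquad(0\le y\le1).\tag{10}$$

For $n=1$ a single point will do. From now on $n\ge2$.

### 5.1 *Random targets*

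A *random-target match* draws an integer $N$ in advance and then plays "first to $N$." It is a simple format. Suppose that

$$g_n'(y)=\sum_{N\ge n}a_Nw^{N-1},\qquad a_N\ge0,\quad a_n>0.\tag{11}$$

Integration and (EQ 5) give $g_n=\sum(a_N/\kappa_N)M_N$. Setting $y=1$ shows that the weights $a_N/\kappa_N$ sum to 1. So $g_n$ belongs to a random-target match of order $n$. Our task is to prove (EQ 11).

Put

$$\beta=\alpha/2,\qquad\delta=1-1/\alpha,\qquad z=1-y^\alpha=1-(1-w)^\beta.$$

Then

$$g_n'(y)=n\,z^{n-1}\left(\frac{1-z}{1-z^n}\right)^\delta=n(\beta w)^{n-1}e^{H_n(w)},\tag{12}$$

where

$$H_n=(n-1)\log\frac z{\beta w}+\delta\log(1-z)-\delta\log(1-z^n).$$

The series $z(w)$ has positive coefficients summing to 1, and vanishes only at $w=0$. So $H_n$ is analytic for $|w|<1$. It suffices to show that its coefficients are nonnegative.

Write $[w^m]$ for the coefficient of $w^m$. For $m,k\ge1$ set

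$$A_m(k)=\frac mk[w^m]z^k,\qquad B_m=m[w^m]\log\frac z{\beta w}.$$

We have $A_m(k)\ge0$, with $A_m(k)=0$ for $k>m$. Also $\sum_kA_m(k)=\beta$, because $\log(1-z)=\beta\log(1-w)$. Expanding the logarithms gives

$$m[w^m]H_n=(n-1)B_m-\delta D_{m,n},\tag{13}$$

where

$$D_{m,n}=\beta-n\sum_{j\ge1}A_m(nj)=\sum_{i=1}^{n-1}\sum_{j\ge1}\bigl(A_m(nj-i)-A_m(nj)\bigr).\tag{14}$$

### 5.2 *Positivity of the coefficients*

Define the drops of $A_m$, and their relative total, by

$$d_m(k)=A_m(k)-A_m(k+1),\qquad\rho_m=\frac1{A_m(1)}\sum_{k\ge1}\max(d_m(k),0).$$

For fixed $i$, the intervals $[nj-i,nj)$ in (EQ 14) are disjoint. Hence

$$D_{m,n}\le(n-1)\rho_mA_m(1).\tag{15}$$

**Lemma 7** *If $\beta\le m/(m+1)$, then $\rho_{m+1}\le\rho_m$. If $\beta\le\frac12$, then $d_m(k)\ge0$ for all $m$ and $k$.*

**Proof.** Let $z'=dz/dw$. We have $A_m(k)=[w^{m-1}]z^{k-1}z'$ and $(1-w)z'=\beta(1-z)$. Multiply the latter by $z^{k-1}$ and compare coefficients of $w^m$:

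$$A_{m+1}(k)=\left(1-\frac{\beta k}m\right)A_m(k)+\frac{\beta(k-1)}mA_m(k-1).\tag{16}$$

The last term is absent for $k=1$. (This is the recurrence for the number of tables in the Chinese restaurant process [Pitm06, Ch. 3].) Taking differences,

$$d_{m+1}(k)=\left(1-\frac{\beta(k+1)}m\right)d_m(k)+\frac{\beta(k-1)}md_m(k-1).$$

Only the $d_m(k)$ with $k\le m$ can be nonzero. When $\beta\le m/(m+1)$, each of them enters row $m+1$ with two nonnegative weights, whose sum is $1-\beta/m$. Since also $A_{m+1}(1)=(1-\beta/m)A_m(1)$, the first claim follows. The second follows by induction from $d_1(1)=\beta$. □

**Lemma 8** *For $0<\beta<1$, every $B_m$ is positive. For $\frac12\le\beta<1$, the ratio $B_m/A_m(1)$ is nondecreasing in $m$ and tends to 1.*

**Proof.** We have $A_m(1)=[w^m]\,wz'$ and $B_m=[w^m]\,wz'/z$. Both functions are analytic in the plane cut along $[1,\infty)$, since $w=0$ is the only zero of $z$ there. They are $O(|w|^\beta)$ at infinity and $O(|1-w|^{\beta-1})$ at 1. So Cauchy's coefficient integrals can be collapsed onto the cut.

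At a point $x>1$ of its upper edge, $1-z=re^{-i\pi\beta}$ with $r=(x-1)^\beta$. There

$$\mathrm{Im}\,z'=\beta(x-1)^{\beta-1}\sin\pi\beta,\qquad \mathrm{Im}(z'/z)=|z|^{-2}\,\mathrm{Im}\,z'.$$

With $C=\beta\sin(\pi\beta)/\pi$, this yields

$$A_m(1)=C\int_1^\infty\frac{(x-1)^{\beta-1}}{x^m}\,dx,\qquad B_m=C\int_1^\infty\frac{(x-1)^{\beta-1}}{x^m}\,\frac{dx}{1-2r\cos\pi\beta+r^2}.$$

So $B_m/A_m(1)$ is the mean of the positive function $(1-2r\cos\pi\beta+r^2)^{-1}$ under a density proportional to $(x-1)^{\beta-1}x^{-m}$. For $\beta\ge\frac12$, that function decreases from the value 1 at $x=1$.

Raising $m$ by one reweights the density by the decreasing function $1/x$, which cannot lower the mean of a decreasing function. As $m\to\infty$, the density concentrates at $x=1$. □

**Theorem 9** *If $0<\alpha\le4/3$, then for every $n\ge1$ the curve $\mathrm{wp}_\alpha$ is consistent with a random-target match of order $n$ and scale $n^{1/\alpha}$. If $\alpha=3/2$, the same holds for all sufficiently large $n$. When $\alpha>1$, these targets have finite mean.*

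**Proof.** We show that (EQ 13) is nonnegative for all $m\ge1$.

*Case $\alpha\le1$.* Here $\delta\le0$. Lemma 7 and (EQ 14) give $D_{m,n}\ge0$, and Lemma 8 gives $B_m>0$.

*Case $1<\alpha\le4/3$.* Here $\frac12<\beta\le\frac23$ and $0<\delta\le\frac14$. By (EQ 15), it suffices that

$$\delta\rho_m\le B_m/A_m(1).\tag{17}$$

Direct expansion gives

$$A_1(1)=\beta,\qquad A_2(1)=\beta(1-\beta),\qquad A_2(2)=\beta^2,$$

$$B_1=\frac{1-\beta}2,\qquad B_2=\frac{(1-\beta)(5-\beta)}{12}.$$

For $m=1$ we have $\rho_1=1$ and $B_1/A_1(1)\ge\frac14$, so (EQ 17) holds. For $m\ge2$, Lemmas 7 and 8 give

$$\delta\rho_m\le\delta\rho_2=\frac{\delta\beta}{1-\beta}\le\frac12<\frac{5-\beta}{12\beta}=\frac{B_2}{A_2(1)}\le\frac{B_m}{A_m(1)}.$$

*Case $\alpha=3/2$.* Here $\beta=\frac34$ and $\delta=\frac13$. By (EQ 16), the rows $A_3,\dots,A_6$ are proportional to

$$(5,9,18),\qquad(15,23,36,54),\qquad(195,275,390,540,648),$$

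$$(3315,4435,5940,7830,9720,9720).$$

So $\delta\rho_m\le\delta\rho_6=3240/3315<1$ for $m\ge6$. By Lemma 8, (EQ 17) holds for all $m$ beyond some $m_0$ that does not depend on $n$. For the finitely many $m\le m_0$, use $D_{m,n}\le\beta$ and $B_m>0$. These make (EQ 13) positive once $n$ is large.

*The mean target.* By (EQ 12), $g_n'=nz^{n-1}(1+z+\dots+z^{n-1})^{-\delta}$ is smooth in $z$ at $z=1$. Hence $\sum a_N$ is finite, and

$$\sum_Na_N(1-w^{N-1})=O((1-w)^\beta)\qquad(w\uparrow1).$$

Taking $w=1-1/M$ gives $\sum_{N>M}a_N=O(M^{-\beta})$. Since $\kappa_N\ge\sqrt N$, the target exceeds $M$ with probability $O(M^{-\beta-1/2})$. This is summable when $\alpha>1$. □

**Remark.** For these curves and random targets of every order, $4/3$ is the exact limit. Indeed $[w]H_2=1-3\alpha/4$, so $g_2'$ has a negative coefficient when $\alpha>4/3$.

### 5.3 *The timesharing curve needs no dice*

**Theorem 10** *For every $n\ge1$, the curve $\mathrm{wp}_1$ is consistent with a deterministic simple format of order $n$ and scale $n$.*

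**Proof.** Let $n\ge2$ and $\alpha=1$. Then $g_n(y)=y(1+z+\dots+z^{n-1})$, with $z=1-\sqrt{1-w}$. The coefficient $[w^k]z=b_k/(2k-1)$ is the chance that a fair walk first returns to 0 at time $2k$. So the values $u_k$ that (EQ 4) requires are produced by this rule:

> *Base rule:* the point played from the $n$th tie, counting 0–0, decides the match.

This is not a format, since for $p\ne\frac12$ it may never end. We repair it without changing the number of ties at any time.

Under the base rule, let $r_k=4^ku_k$ be the number of histories that reach the score $k$–$k$. For $k\ge1$, exactly $r_k/2$ histories continue from $S_{2k-1}=1$. The number that stop there is $s_k=4^{k-1}[w^{k-1}]z^{n-1}$. Since $[w^{k-1}]z^{n-1}\ge2^{2-n}[w^{k-n+1}]z$, there is $c=c(n)>0$ with

$$s_k\ge c\,4^kk^{-3/2}\qquad(k\ge n).$$

Choose an integer $t_0\ge2n$ with $\sum_{t\ge t_0}t^{5/2}\exp(-t^{1/3}/2)\le c$. The new rule stops only in the following two ways.

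(a) Stop at any time $t\ge t_0$ at which $|S_t|\ge t^{2/3}$.

(b) List lexicographically the histories that arrive at $S_{2k-1}=1$ without having stopped. The first $r_k/2$ continue and the rest stop. Treat mirror images alike.

We show by induction on $k$ that the list has at least $r_k/2$ entries. A history on it arises in one of two ways. Either it extends one of the $r_{k-1}$ ties at time $2k-2$, or it extends one of the $r_j/2$ histories that continued from $S_{2j-1}=1$, for some $j<k$, and stays above 1 in between. By induction these counts agree with those of the base rule. So the list has $r_k/2+s_k$ entries, less those whose last stretch above 1 is cut off by (a).

There is no loss if $2k-1\le t_0$. Otherwise $k>n$. A lost path then has $S_t\ge t^{2/3}$ for some $t\ge t_0$, and next visits 1 exactly $m=2k-1-t\ge1$ steps later.

For a fair walk, the first event has probability at most $\exp(-t^{1/3}/2)$, by Hoeffding's inequality. Given $S_t=s\le t$, the hitting time theorem gives the second event probability

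$$\frac{s-1}m\,\mathrm{Prob}(S_m=s-1)\le t\,m^{-3/2}\le t^{5/2}k^{-3/2},$$

where we used $tm\ge t+m-1\ge k$. Summing over $t$, at most $c\,4^kk^{-3/2}\le s_k$ paths are lost. This completes the induction.

The new rule is symmetric, never stops at a tie, and has the same $u_k$ as the base rule. For $p\ne\frac12$ it ends, by (a) and the law of large numbers. For $p=\frac12$ the expected number of ties before it stops is $\sum u_k=n$, whereas the unstopped walk returns to 0 infinitely often. So it ends in that case too.

Lemma 1 now gives $g=g_n$. Thus $f(p)=2^{n-1}p^n$ for $p\le\frac12$, and the order is $n$. □

## 6 Matches with Finite Memory

The matches of §5 need unbounded memory, and this is unavoidable. If a match is a finite absorbing Markov chain whose transition probabilities are polynomials in $p$, then $f$ is rational, by Cramer's rule. The next result is a short application of a classical theorem. It does not need the leader to win.

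*Ritt's theorem* [Ritt23] [Erem90]: if two rational maps of degree at least 2 commute and have no common iterate, then each is Möbius conjugate to a power $\xi\mapsto\xi^{\pm d}$, to a Chebyshev polynomial or its negative, or to a Lattès map.

**Theorem 11** *Suppose a curve satisfies (EQ 1) for two rational functions $f$, with independent scales. Then $\mathrm{wp}(x)=1/(1+e^{-Qx})$ for some $Q>0$.*

**Proof.** By (EQ 1) the two functions commute, and by independence they have no common iterate. Each fixes $0,\frac12,1$ and is not the identity, so each has degree at least 2. Ritt's theorem therefore applies.

Let $f$ be one of them. Since $0<f(p)<p$ on $(0,\frac12)$, the fixed point 0 is not repelling. By symmetry, neither is 1. Among the maps in Ritt's list, Lattès maps and $\xi^{-d}$ have no nonrepelling fixed point, and the Chebyshev maps have only $\infty$ [Miln06, §7]. So $f$ is conjugate to $\xi^d$, by a map taking $\{0,1\}$ to $\{0,\infty\}$. Together with $f(\frac12)=\frac12$, this gives

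$$f/(1-f)=(p/q)^d.$$

Hence $h=\log[\mathrm{wp}/(1-\mathrm{wp})]$ obeys $h(\kappa x)=d\,h(x)$. Differentiating at 0 gives $\kappa=d$. Then $h(x)=d^kh(x/d^k)\to h'(0)x$ as $k\to\infty$. □

## 7 Conclusions: What Consistency Can Decide

For curves and formats as defined in §1.1, with dice allowed, we have shown the following.

| The curve must be consistent with | Tail exponents attained | Restriction proved |
|---|---|---|
| one nontrivial format | all of $[0,2)$ | $\alpha<2$ |
| two formats of independent scales | $(0,4/3]$ and $3/2$ | $\alpha<1.882$ |
| a format of every order | $(0,4/3]$ | $\alpha\le\log2/\log(3/2)$ |
| two finite-memory formats of independent scales | $1$ | the curve is logistic |

The first and last rows are exact. We have not determined the supremum of the possible exponents in the two middle rows.

Match consistency therefore rules out the Mosteller model under every nontrivial format of this class. It does not single out the logistic curve, even among deterministic formats of every order, and once targets may be random it does not force exponential tails. Smith's argument for the logistic curve becomes a uniqueness theorem when finite memory is added to its hypotheses.
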